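\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\bar{\mathcal B}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dup}{\overline{\mathbf d}}
\newcommand{\dlo}{\underline{\mathbf d}}

\title{A Short Proof That Global Asymptotic Controllability Implies
Input to State Stabilization for Control Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malisoff, Rifford, and Sontag proved that every globally asymptotically
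controllable, locally Lipschitz, control affine system has a possibly
discontinuous feedback that makes it input to state stable with respect to
actuator errors. Solutions are understood in the sampling or Euler sense, and
observation noise is allowed if it is small relative to the sampling step. We
give a short proof that starts from the definition of controllability and uses
no converse Lyapunov theorem and no nonsmooth analysis. The feedback aims at
the centers of balls that expand along open loop trajectories. The argument
also gives the weak form of the result for fully nonlinear systems.
\end{abstract}

\section{Introduction}\label{intro}

Input to state stability (ISS), introduced by Sontag \cite{S89}, bounds the
state of a system by a decaying transient plus a function of the size of the
input. This note concerns ISS stabilization of the systems
\begin{equation}\label{dyn}
\dot x=F(x,u):=f(x)+G(x)u,\qquad x\in\R^n,\quad u\in\R^m,
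\end{equation}
with $f$ and $G$ locally Lipschitz and $f(0)=0$. Assuming only that
(\ref{dyn}) is globally asymptotically controllable (GAC), one wants a feedback
$K$ such that
\begin{equation}\label{loop}
\dot x=f(x)+G(x)K(x+e)+G(x)u
\end{equation}
is ISS with respect to the actuator error $u$ whenever the observation error
$e$ is small enough. Continuous stabilizers need not exist \cite{B83}, so $K$
may be discontinuous. Trajectories are then formed by sampling, as in
\cite{CLSS97}, and their limits are called Euler solutions (see \S\ref{defs}).
The problem was solved by Malisoff, Rifford, and Sontag in the following two
theorems.

\begin{theorem}[\cite{MRS04}]\label{thm1}
Every GAC system {\rm(\ref{dyn})} admits a feedback $K$ that makes
{\rm(\ref{loop})} ISS for Euler solutions.
\end{theorem}

This is the limiting form of a statement about positive sampling steps:

\begin{theorem}[\cite{MRS04}]\label{thm2}
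Every GAC system {\rm(\ref{dyn})} admits a feedback $K$ that makes
{\rm(\ref{loop})} ISS for sampling solutions.
\end{theorem}

The proof in \cite{MRS04} rests on Rifford's theorem that GAC systems have
semiconcave control Lyapunov functions (CLFs) \cite{R00,R02}. That theorem is a
substantial result in itself (see also \cite{KT04} for Lipschitz CLFs), and
several pages of estimates are still needed after it has been invoked.

We prove both theorems directly, with one feedback. Take countably many of the
open loop trajectories that GAC provides. Along each of them carry a ball whose
radius grows faster than nearby solutions can separate, and attach to it a
label that counts down at unit speed. At a given state, the feedback selects
the ball of least label containing that state and pushes toward its center. One
estimate shows that the next measured state is still in that moving ball, as
long as the state is larger than the actuator error. The least label therefore
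drops by at least the elapsed time, and the ISS estimate follows. Nothing is
quoted beyond the basic existence theory of differential equations.

The ingredients have a history. The closest construction is that of Ancona and
Bressan \cite{AB99}, who stabilize without a Lyapunov function by covering the
state space with an ordered family of patches built around open loop
trajectories. They treat small perturbations in \cite{AB02}, where one also
finds the device of following $x+e$ instead of $x$. Goebel and Teel \cite{GT09}
give a direct construction of hybrid stabilizers, and ordered families of
``funnels'' are familiar in robotics \cite{BRK99,TMTR10}. Aiming at a reference
motion and estimating the squared distance to it is the extremal shift method
of Krasovskii and Subbotin \cite{KS88}. Overpowering an actuator error by a unit
vector control is a standard device \cite{G79}, and letting its magnitude grow
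with the state is taken from \cite{MRS04}. Noise bounds proportional to the
sampling step come from \cite{CLRS00,S99}. Our contribution is to combine
extremal shift with labeled expanding balls, so that a single estimate handles
sampling, observation noise, and large actuator errors.

Section~\ref{defs} contains the definitions, the construction of the feedback,
and two short lemmas. The theorems are proved in \S\ref{proofs}. The remaining
sections are not needed for the proof: \S\ref{example} gives an example and a
comparison with \cite{MRS04}, and \S\ref{nonlinear} treats fully nonlinear
systems.

\section{Definitions and Main Lemmas}\label{defs}

We use the notions of \cite{MRS04}. Write $|\cdot|$ for the Euclidean norm,
$\B$ for the closed unit ball of $\R^n$, and $|\cdot|_\infty$ for the essential
supremum. An \emph{input} is a measurable $u:[0,\infty)\to\R^m$ with
$|u|_\infty<\infty$. An \emph{observation error} is any function
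$e:[0,\infty)\to\R^n$, and $\sup(e):=\sup_t|e(t)|$. The class $\cK_\infty$
consists of the increasing homeomorphisms of $[0,\infty)$. A continuous
$\beta:[0,\infty)^2\to[0,\infty)$ is of class $\cKL$ if each $\beta(\cdot,t)$
is in $\cK_\infty$ and each $\beta(r,\cdot)$ is nonincreasing with limit $0$.

\begin{definition}\label{gac}
The system $\dot x=F(x,u)$ is \emph{GAC} if there are $\beta_0\in\cKL$ and a
nondecreasing $\sigma:[0,\infty)\to[0,\infty)$ such that each $z\in\R^n$ has an
input $v_z$ whose trajectory $y_z$, with $y_z(0)=z$, satisfies
\[
|y_z(s)|\le\beta_0(|z|,s)\quad\text{for all }s\ge0,
\qquad\text{and}\qquad |v_z|_\infty\le\sigma(|z|).
\]
\end{definition}

A \emph{feedback} is a locally bounded map $K:\R^n\to\R^m$ with $K(0)=0$. A
\emph{partition} $\pi$ is a sequence $0=t_0<t_1<\cdots$ tending to infinity. We
let $\dup(\pi)$ and $\dlo(\pi)$ be the supremum and the infimum of its steps
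$t_{i+1}-t_i$. The \emph{sampling solution} $x_\pi(\cdot\,;x_0,u,e)$ of
(\ref{loop}) is the continuous function that starts at $x_0$ and solves
\[
\dot x(t)=F\bigl(x(t),K(p_i)+u(t)\bigr)\ \text{ on }[t_i,t_{i+1}],
\qquad p_i:=x(t_i)+e(t_i),
\]
for $i=0,1,\dots$, for as long as it exists. We call the $p_i$ the
\emph{measured states}.

An \emph{Euler solution} for $x_0$ and $u$ is a uniform limit on $[0,\infty)$
of sampling solutions $x_{\pi_j}(\cdot\,;x_0,u_j,e_j)$, where
\[
\dup(\pi_j)\to0,\qquad \sup(e_j)/\dlo(\pi_j)\to0,\qquad
|u_j|_\infty\le|u|_\infty .
\]
These are the generalized Euler solutions of \cite{MRS04}. They include the
ordinary ones, for which $u_j=u$.

\begin{definition}\label{sampiss}
The system (\ref{loop}) is \emph{ISS for sampling solutions} if some
$\beta\in\cKL$ and $\gamma\in\cK_\infty$ have the following property. Given
$0<\eps<M$ and $N>0$, there are $\delta,\kappa>0$ such that
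\[
|x_\pi(t;x_0,u,e)|\le\max\{\beta(M,t)+\gamma(N),\eps\}
\quad\text{for all }t\ge0
\]
whenever $|x_0|\le M$, $|u|_\infty\le N$, $\dup(\pi)<\delta$, and
$\sup(e)\le\kappa\,\dlo(\pi)$.
\end{definition}

\begin{definition}\label{euleriss}
The system (\ref{loop}) is \emph{ISS for Euler solutions} if, for some
$\beta\in\cKL$ and $\gamma\in\cK_\infty$, every Euler solution for any $x_0$
and $u$ obeys $|x(t)|\le\beta(|x_0|,t)+\gamma(|u|_\infty)$ for all $t\ge0$.
\end{definition}

Assume now that (\ref{dyn}) is GAC. For each $k\in\Z$, put
$R_k=\beta_0(2^k,0)+2^k$, and choose $T_k>0$ with
$\beta_0(2^k,T_k)\le2^{k-2}$. Let $L_k$ be a common Lipschitz constant on
$R_k\B$ for the maps $F(\cdot,v)$ with $|v|\le\sigma(2^k)$, and set
\begin{equation}\label{radius}
\rho_k(s)=2^{k-2}\exp\bigl((L_k+1)(s-T_k-1)\bigr).
\end{equation}
Choose a finite set $Z_k\subset2^k\B$ such that each point of $2^k\B$ is within
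$\rho_k(0)$ of $Z_k$. The \emph{balls of level $k$} are
\[
D(k,z,s)=y_z(s)+\rho_k(s)\B,\qquad z\in Z_k,\quad 0\le s\le T_k+1 .
\]
Their radii are at most $2^{k-2}$, and $|y_z(s)|\le\beta_0(2^k,s)$. Therefore:
\begin{itemize}
\item[(B1)] the balls of level $k$ cover $2^k\B$;
\item[(B2)] they all lie in $R_k\B$;
\item[(B3)] those with $s\ge T_k$ lie in $2^{k-1}\B$.
\end{itemize}
Define $\tau_k$ for $k\in\Z$ by $\tau_0=0$ and $\tau_k-\tau_{k-1}=T_k+1$. The
\emph{label} of $D(k,z,s)$ is the number $\tau_k-s\in[\tau_{k-1},\tau_k]$.

Let $x\ne0$. By (B1) and (B2), and since $R_k\to0$ as $k\to-\infty$, there is a
least level $k$ at which some ball contains $x$. Among the balls $D(k,z,s)$ of
that level that contain $x$, fix one with the largest $s$. It exists because
$Z_k$ is finite and $y_z$ and $\rho_k$ are continuous. Call it the \emph{active
ball} at $x$, and denote its center by $c(x)$ and its label by $V(x)$. Put
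$V(0)=-\infty$.

To compare $V(x)$ with $|x|$, note that the sequences $R_k$ and $\tau_k$ are
strictly increasing, from $0$ to $\infty$ and from $-\infty$ to $\infty$
respectively. Linear interpolation of the values
\[
\theta(2^{k-1})=\tau_k,\qquad \alpha(\tau_{k-1})=R_k\qquad(k\in\Z)
\]
thus gives increasing homeomorphisms $\theta:(0,\infty)\to\R$ and
$\alpha:\R\to(0,\infty)$. We extend them by $\theta(0)=-\infty$ and
$\alpha(-\infty)=0$.

\begin{lemma}\label{labels}
Let $x\ne0$ have active ball $D(k,z,s)$. Then $V(x)$ is the least label of a
ball containing $x$, and
\[
s<T_k,\qquad 2^{k-1}<|x|\le R_k\le\alpha(V(x)),\qquad V(x)\le\theta(|x|).
\]
\end{lemma}

\begin{proof}
Balls of higher level have labels at least $\tau_k\ge V(x)$, which gives the
first assertion. By (B1) and the minimality of $k$, we have $|x|>2^{k-1}$, and
so $s<T_k$ by (B3). The other inequalities follow from (B2) and
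$\tau_{k-1}\le V(x)\le\tau_k$.
\end{proof}

The bounds $|x|\le\alpha(V(x))$ and $V(x)\le\theta(|x|)$ also hold at $x=0$.
Our feedback is
\begin{equation}\label{feedback}
K(x)=-\bigl(\sigma(2|x|)+|x|\bigr)\frac{b(x)}{|b(x)|},
\qquad b(x):=G(x)^T\bigl(x-c(x)\bigr),
\end{equation}
with $K(x)=0$ if $x=0$ or $b(x)=0$. It is locally bounded, since
\begin{equation}\label{Kbound}
|K(x)|\le\sigma(2|x|)+|x|.
\end{equation}
When $x$ and $y$ move under controls $a$ and $v$, the derivative of
$\frac12|x-y|^2$ is
\[
\Phi(x,y,a,v):=\langle x-y,\,F(x,a)-F(y,v)\rangle .
\]

\begin{lemma}\label{aim}
Let $x\ne0$ have active ball $D(k,z,s)$. If $|v|\le\sigma(2^k)$ and
$|w|\le|x|$, then
\begin{equation}\label{aiming}
\Phi\bigl(x,c(x),K(x)+w,v\bigr)\le L_k\,\rho_k(s)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The left side equals $\Phi(x,c(x),v,v)+\langle b(x),K(x)+w-v\rangle$. By (B2),
the first term is at most $L_k|x-c(x)|^2\le L_k\rho_k(s)^2$. Since $2^k<2|x|$,
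we have $|w-v|\le\sigma(2|x|)+|x|$, so the second term is nonpositive by
(\ref{feedback}).
\end{proof}

\section{Proofs of Theorems}\label{proofs}

We begin with Theorem~\ref{thm2}. Define $\beta\in\cKL$ and
$\gamma\in\cK_\infty$ by
\[
\beta(r,t)=\alpha\bigl(\theta(2r)-t\bigr),\qquad
\gamma(r)=\alpha\bigl(\theta(2r)\bigr)+r .
\]
Fix $M,N>0$ and let $R=\alpha(\theta(2M+2N))$. Choose $C\ge1$ such that, on the
compact set
\[
|x|,|y|\le R+1,\qquad |a|,|v|\le\sigma(2R)+R+N,
\]
we have $|F(x,a)|\le C$, and both $\Phi(x,y,a,v)$ and $\frac12|x-y|^2$ are
$C$-Lipschitz in $x$ and in $y$. Only finitely many $k$ satisfy
$N\le R_k\le R$, so there is $\delta>0$ with
\begin{equation}\label{delta}
4C\delta\le\min\{1,N\},\qquad\text{and}\qquad
5C^2\delta\le\rho_k(0)^2\ \text{ whenever }N\le R_k\le R .
\end{equation}

Let $|x_0|\le M$, $|u|_\infty\le N$, $\dup(\pi)<\delta$, and
$\sup(e)\le\delta\,\dlo(\pi)$. Let $x(\cdot)$ be the sampling solution. We show
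by induction that it is defined on $[0,t_i]$ and that its measured states
satisfy
\begin{equation}\label{claim}
V(p_i)\le\max\bigl\{\theta(2|x_0|)-t_i,\ \theta(2N)\bigr\}.
\end{equation}
For $i=0$ this follows from Lemma~\ref{labels}, because
$|p_0|\le|x_0|+N\le\max\{2|x_0|,2N\}$.

Assume the claim for $i$, and put $h=t_{i+1}-t_i<\delta<1$. Then
$|p_i|\le\alpha(V(p_i))\le R$, and
\begin{equation}\label{noise}
|e(t_i)|,\ |e(t_{i+1})|\le\delta h .
\end{equation}
By (\ref{Kbound}), during this step the solution has speed at most $C$ as long
as it stays in $(R+1)\B$. It starts within $\delta$ of $p_i$, and
$\delta+Ch\le2C\delta<1$. Hence it exists on all of $[t_i,t_{i+1}]$, and there
\begin{equation}\label{near}
|x(t)-p_i|,\ |x(t)-p_{i+1}|\ \le\ 2C\delta\ \le\ \tfrac12\min\{1,N\}.
\end{equation}
In particular, $|p_{i+1}|\le|p_i|+\min\{1,N\}$. If $|p_i|<N$, this gives
$V(p_{i+1})\le\theta(2N)$, and (\ref{claim}) holds for $i+1$.

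Suppose instead that $|p_i|\ge N$. Let $D(k,z,s)$ be the active ball at $p_i$,
and let $\rho=\rho_k(s)$. Lemma~\ref{labels} gives $N\le R_k\le R$ and
$s+h<T_k+1$. We show that $p_{i+1}\in D(k,z,s+h)$. Follow the center of the
ball by setting
\[
y(t)=y_z(s+t-t_i),\qquad v(t)=v_z(s+t-t_i),\qquad t_i\le t\le t_{i+1}.
\]
Then $|y(t)|\le R_k\le R$, and $|v(t)|\le\sigma(2^k)\le\sigma(2R)$ almost
everywhere, so $|y(t)-c(p_i)|\le C\delta$. Also $|u(t)|\le N\le|p_i|$ almost
everywhere. Hence (\ref{near}) and Lemma~\ref{aim} give, for almost every $t$,
\begin{align*}
\frac{d}{dt}\,\frac12|x(t)-y(t)|^2
&=\Phi\bigl(x(t),y(t),K(p_i)+u(t),v(t)\bigr)\\
&\le\Phi\bigl(p_i,c(p_i),K(p_i)+u(t),v(t)\bigr)+3C^2\delta
\ \le\ L_k\rho^2+3C^2\delta .
\end{align*}
Integrate over $[t_i,t_{i+1}]$, and then replace $x(t_i)$ by $p_i$ and
$x(t_{i+1})$ by $p_{i+1}$. By (\ref{noise}), each replacement costs at most
$C\delta h\le C^2\delta h$. Using $|p_i-y_z(s)|\le\rho$, then (\ref{delta}),
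and then (\ref{radius}), we obtain
\begin{equation}\label{key}
\begin{aligned}
|p_{i+1}-y_z(s+h)|^2
&\le\rho^2+2h\bigl(L_k\rho^2+5C^2\delta\bigr)\\
&\le\rho^2\bigl(1+2(L_k+1)h\bigr)\ \le\ \rho_k(s+h)^2 .
\end{aligned}
\end{equation}
So $p_{i+1}$ lies in $D(k,z,s+h)$, whose label is $V(p_i)-h$. Therefore
$V(p_{i+1})\le V(p_i)-h$, which completes the induction.

The solution is thus defined on $[0,\infty)$. For $t\in[t_i,t_{i+1}]$, we get
from (\ref{near}) and (\ref{claim}) that
\begin{equation}\label{goal}
|x(t)|\ \le\ \alpha\bigl(V(p_{i+1})\bigr)+N\ \le\ \beta(|x_0|,t)+\gamma(N).
\end{equation}
This proves Theorem~\ref{thm2}, with $\kappa=\delta$ independent of $\eps$.

For Theorem~\ref{thm1}, let $x(\cdot)$ be an Euler solution for $x_0$ and $u$,
and take any $M>|x_0|$ and $N>|u|_\infty$. All but finitely many of the
approximating sampling solutions have $\dup(\pi_j)<\delta$ and
$\sup(e_j)\le\delta\,\dlo(\pi_j)$. By (\ref{goal}), they are bounded by
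$\beta(|x_0|,t)+\gamma(N)$, and so is their limit. Letting
$N\downarrow|u|_\infty$ proves Theorem~\ref{thm1}.\qed

\section{Stabilization of the Nonholonomic Integrator}\label{example}

The construction needs only open loop trajectories. As an illustration,
consider Brockett's system
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1,
\]
which has no continuous stabilizer \cite{B83} and is treated in \cite{MRS04} by
means of explicit nonsmooth CLFs.

Starting at $z$, apply $u=-(z_1,z_2)^T$ for one unit of time. This leads to
$(0,0,z_3)^T$. During the next unit of time, move $(x_1,x_2)$ at constant speed
once around a circle of area $|z_3|/2$ through the origin. With the appropriate
orientation, $x_3$ goes monotonically to $0$. Afterwards take $u=0$. The circle
has diameter at most $\sqrt{|z_3|}$ and length at most $3\sqrt{|z_3|}$, so
Definition~\ref{gac} holds with
\[
\beta_0(r,t)=(r+\sqrt r)\exp(2-t),\qquad \sigma(r)=r+3\sqrt r .
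\]
Writing $d=x-c(x)$, the feedback (\ref{feedback}) becomes
\[
K(x)=-3\bigl(|x|+\sqrt{2|x|}\bigr)\frac{b(x)}{|b(x)|},\qquad
b(x)=(d_1-x_2d_3,\ d_2+x_1d_3)^T .
\]
It is continuous at the origin. By (\ref{Kbound}), the same is true for any GAC
system (\ref{dyn}) with $\sigma(r)\to0$ as $r\to0$.

\begin{remark}
The vector $x-c(x)$ takes the place of the limiting subgradient of the CLF in
\cite{MRS04}. There, semiconcavity controls the sampling error, and Lipschitz
continuity of the CLF controls the observation error. Here both errors are
absorbed in (\ref{key}) by the extra $1$ in the growth rate $L_k+1$. The
function $V$ is evaluated only at measured states, and no regularity of $V$,
not even continuity, is used.
\end{remark}

\begin{remark}
Our feedback differs from that of \cite{MRS04}, and the argument does not
reprove Rifford's theorem. The sets $Z_k$ can be very large, so the formula of
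\cite{MRS04} is easier to evaluate when a semiconcave CLF is explicitly known.
\end{remark}

\section{ISS for Fully Nonlinear GAC Systems}\label{nonlinear}

Now let $F:\R^n\times\R^m\to\R^n$ be any continuous map with $F(0,0)=0$ that is
Lipschitz in $x$ on each compact subset of $\R^n\times\R^m$. For such systems,
\cite{MRS04} proves ISS stabilizability in the weak sense of \cite{S90}, where
the actuator error is first multiplied by an invertible, state dependent
matrix. It is stated there with $e=0$. Our argument gives it with observation
errors as well.

\begin{proposition}\label{weak}
If $\dot x=F(x,u)$ is GAC, then there are a feedback $K$ and a smooth function
$g:\R^n\to(0,1]$ such that
\[
\dot x=F\bigl(x,K(x+e)+g(x)u\bigr)
\]
is ISS for sampling solutions and for Euler solutions.
\end{proposition}

As before, only $K$ is sampled. Since $F$ is merely continuous in the control,
sampling solutions may fail to be unique, and the assertion covers all of them.

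\begin{proof}
Construct the balls as in \S\ref{defs}, but choose $L_k$ so that $L_k-1$ is
already a Lipschitz constant. For $x\ne0$ with active ball $D(k,z,s)$, let
$K(x)$ minimize $\langle x-c(x),F(x,a)\rangle$ over $|a|\le\sigma(2^k)$, and
put $K(0)=0$. Lemma~\ref{labels} and (\ref{Kbound}) still hold. By uniform
continuity there is $\omega_k>0$ such that $|F(x,a+w)-F(x,a)|\le\rho_k(0)$ for
$|x|\le R_k$, $|a|\le\sigma(2^k)$, and $|w|\le\omega_k$. For such $w$ and for
$|v|\le\sigma(2^k)$,
\[
\Phi\bigl(x,c(x),K(x)+w,v\bigr)
\le\Phi(x,c(x),v,v)+\rho_k(s)\rho_k(0)\le L_k\rho_k(s)^2 .
\]
By Lemma~\ref{labels}, only finitely many levels are active on any compact
subset of $\R^n\setminus\{0\}$. So there is a continuous
$\omega:(0,\infty)\to(0,1]$ such that (\ref{aiming}) holds whenever
$|v|\le\sigma(2^k)$ and $|w|\le\omega(|x|)$.

Define $\chi\in\cK_\infty$ by $\chi(r)=r\min_{[r,1]}\omega$ for $0<r\le1$ and
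$\chi(r)=r\,\omega(1)$ for $r\ge1$. Choose a smooth $g:\R^n\to(0,1]$ with
$g(x)\le\min\{\omega(r)/\chi(r):1\le r\le|x|+1\}$. Then
\begin{equation}\label{scale}
g(x)\,\chi(|p|)\le\omega(|p|)\qquad\text{whenever }p\ne0\text{ and }|x-p|\le1 .
\end{equation}

Let $|u|_\infty\le\chi(N)$, and repeat \S\ref{proofs} with $w(t)=g(x(t))u(t)$
in place of $u(t)$. That section used the affine form of $F$ only through
(\ref{aiming}), and it used only two facts about the actuator error. The first
is that it is bounded by $N$, which holds because $\chi(N)\le N$. The second is
that (\ref{aiming}) applies to it at $p_i$ when $|p_i|\ge N$. This holds
because (\ref{near}) and (\ref{scale}) give $|w(t)|\le\omega(|p_i|)$ almost
everywhere on $[t_i,t_{i+1}]$. Thus (\ref{goal}) is valid, and both ISS
properties follow with the gain $\gamma\circ\chi^{-1}$.
\end{proof}

\end{document}
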